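# Decentralized Quality-of-Service Bandits: Polynomial Bounded Regret without Communication, Collision Sensing, or a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ players who share $K$ arms. Mean rewards differ across players, and players who choose the same arm receive nothing. Each player has a private quality-of-service (QoS) target, and some assignment of distinct arms meets all targets. Regret independent of the horizon is known to be possible when the players start together and recognize collisions, but to our knowledge no such bound is polynomial in $N$. We prove a polynomial bound under much weaker assumptions. The players are anonymous, enter at arbitrary times, share no clock, and observe only their own rewards. The expected regret over an infinite horizon is $O(H\ln L+K^8L^3)$. Here $H$ is the sum of the inverse gaps of the player–arm pairs that miss their target, and $L$ is polynomial in $K$ and the inverse targets, and polylogarithmic in the smallest gap and the last entry time. Up to the factor $\ln L$, the first term matches a lower bound for centralized controllers. We also show that a dependence on the entry time is unavoidable.

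## I. Introduction

Devices in unlicensed spectrum often choose channels without a coordinator. They are switched on at different times, and a channel that serves one device well may be useless to another. A device usually needs only enough throughput for its application. Its feedback is also limited, because a missing acknowledgment does not reveal whether the packet was lost to fading or to another transmitter.

The multi-player bandit with QoS targets, studied by Bistritz, Baharav, Leshem, and Bambos [1], models this situation. Each player must find an arm whose mean reaches its target and must have that arm to itself. The players therefore have to learn a bipartite graph and find a matching in it. The second task is difficult because a satisfied player may occupy the only arm that another player can use. Resolving such a conflict can require a long chain of satisfied players to move.

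When the targets are feasible, [1] obtains regret that does not grow with the horizon. Its players start simultaneously and can recognize collisions. They search for a matching by random re-selection, and we know of no polynomial bound on the resulting constant. The usual route to polynomial bounds in multi-player bandits is to exchange messages through scheduled collisions. That route depends on synchronization, and removing this dependence is a recognized difficulty of the area [2], [3]. This leaves the following question.

*Can players who see only their own rewards, and who share no clock, meet all feasible targets with a total regret that is polynomial in the size of the system?*

We answer it affirmatively with an algorithm called PATIENCE. A player cycles through the arms it considers acceptable and leaves an arm after a sufficiently long run of zero rewards. The length it tolerates grows after every cycle. When two players meet, the one who has been displaced more often tends to outlast the other, so patience acts as a bid in an ascending auction. Noise and overlapping arrivals make some contests end incorrectly. We show that each such error allows only $O(N)$ further increases of the highest bid, which lets the players proceed without detecting errors or restarting together.

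The resulting bound is polynomial and independent of the horizon. It holds even when the targets can only be met with equality. In particular, a known max-min value can be attained with polynomial bounded regret.

Section II reviews earlier work, and Section III defines the model. Section IV presents the algorithm and the main results. Section V proves the upper bound, and Section VI concludes. The appendices contain two deferred proofs and the lower bounds.

## II. Related Work

**Table I. Comparison with decentralized algorithms.** Only [1] and this paper use known targets. The other works optimize an objective whose best value is unknown.

| Work | Heterogeneous means | No collision sensing | No common clock | Horizon-free | Bound polynomial in $N$ |
|---|---|---|---|---|---|
| Bistritz et al. [1] | ✓ | ✗ | ✗ | ✓ | none known |
| Leshem [4] | ✓ | ✗ | ✗ | ✗ | ✓ |
| DYN-MMAB [2] | ✗ | ✓ | ✓ | ✗ | ✓ |
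| Huang et al. [5] | ✗ | ✓ | ✗ | ✗ | ✓ |
| **This paper** | ✓ | ✓ | ✓ | ✓ | ✓ |

For heterogeneous players, nearly logarithmic regret is known for the sum of rewards [6] and for max-min fairness [1]. Leshem [4] made the max-min bound polynomial in $N$ by means of a distributed auction. Without collision sensing, logarithmic regret is known for homogeneous players who start together [5], [7] or enter at different times [2]. Gan [8] obtains square-root regret against an oblivious adversary without collision information or shared randomness.

For a single learner, bounded regret with a known optimal mean or threshold goes back to Lai and Robbins [9] and was developed in [10]–[12]. Feng, Ma, and Zhu [13] use restarted phases of geometrically growing length and bound the probability that another phase is needed. Özyıldırım et al. [14] apply this argument to centralized combinatorial assignment, with a threshold gate whose counters persist across restarts. We use the same doubling argument and persistent counters. In our setting, each player changes phase on its own.

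Ascending bids for matching are due to Bertsekas [15], and the chain argument in Lemma 9 adapts the usual bound on prices or distance labels [15], [16]. Naparstek and Leshem [17] implement an auction with local prices by encoding bids in synchronized carrier-sensing delays. Uniform hopping followed by settling appears in the musical chairs algorithm [18]. Our contribution is an auction that works through noisy runs of zero rewards without synchronization, together with an analysis that tolerates its errors while the graph is being learned.

## III. Problem Formulation

### A. Players and Feedback

There are $K\ge2$ arms and $N\le K$ players. Player $i$ enters in round $s_i\ge1$ and remains active afterwards. The entry times are arbitrary and fixed in advance. The *age* of player $i$ in round $t$ is $t-s_i+1$.

In each round, a matrix $X(t)\in[0,1]^{N\times K}$ with mean $(\mu_{i,a})$ is drawn. These matrices are i.i.d. and independent of the players' randomization. Each active player selects an arm $A_i(t)$ and observes only

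$$
Y_i(t)=X_{i,A_i(t)}(t)\,\eta_i(t),
$$

where $\eta_i(t)=1$ if no other player selects that arm, and $\eta_i(t)=0$ otherwise. Rewards may equal zero without a collision, and some means may be zero.

Player $i$ knows $K$ and its own target $\tau_i\in(0,1]$. It does not know $N$, the round number, or the other targets. The players have no identifiers or shared randomness.

### B. QoS Regret

The total QoS regret is

$$
R:=\sum_{i=1}^N\sum_{t\ge s_i}\bigl[\tau_i-\mu_{i,A_i(t)}\,\eta_i(t)\bigr]_+ .
$$

It dominates the regret at every finite horizon. A surplus in one round, or for one player, never cancels a shortfall elsewhere.

## IV. Decentralized Assignment via PATIENCE

### A. Algorithm Description

Set $\kappa:=2^{22}$ and define

$$
D_m:=32m^2,\qquad h_m:=\frac1{\kappa K^4m^2},\qquad Z(y):=12\kappa K^6y^3 .
$$

Every player runs Algorithm 1 from the moment it enters.

```
Algorithm 1  PATIENCE (player i, with inputs K and τ_i)

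n_a ← 0 and S_a ← 0 for every arm a
for m = 1, 2, 4, 8, ... do                              // stage m
    c ← m;  list ← ∅
    for a = 1, ..., K do
        Wait(m)
        play a for D_m rounds                           // survey
        if the last D_m/2 rewards sum to at least τ_i m² then
            add a to list
    for c = m, ..., 2m−1 do                             // cycle c
        for a = 1, ..., K do
            Wait(m)
            if a is in list then Stay(a, c)

Wait(m):
    repeat
        play a uniformly random arm
        toss a coin that shows heads with probability h_m
    until heads

Stay(a, c):
    z ← (2c)²                                           // timer
    while z > 0 do
        play a and observe Y
        n_a ← n_a + 1;  S_a ← S_a + Y;  z ← z − 1
        if Y > 0 then
            ℓ ← max{ c, ⌈ln²(age)⌉ }
            if S_a ≥ τ_i n_a − 5√(n_a ln ℓ) − Z(ℓ) then  // gate
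                z ← (2ℓ+1)²
            else
                remove a from list;  z ← 0
```

We call $c$ the player's *counter* and $\ell=\max\{c,\lceil\ln^2(\text{age})\rceil\}$ its *level*.

The random waits make overlapping arrivals rare. A survey discards arms whose rewards are so infrequent that they would look occupied. The timer decides contests in favor of the larger counter, with ties going to the incumbent. Its dependence on age prevents natural runs of zeros from displacing a player infinitely often.

The gate discards arms that miss the target. Its allowance $Z(\ell)$ covers rewards lost to unrecognized collisions. The list is rebuilt in each stage, whereas $n_a$ and $S_a$ are kept.

### B. Complexity

A player stores $O(K)$ numbers and performs $O(1)$ arithmetic operations per round. It never needs an idle action or a reserved arm.

### C. Main Regret Bounds

#### 1) Notation

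A pair $(i,a)$ is *bad* if $\Delta_{i,a}:=\tau_i-\mu_{i,a}>0$. Let $\Delta_{\min}$ be the smallest gap of a bad pair, or $1$ if there is none. With $\tau_{\min}:=\min_i\tau_i$ and $s_{\max}:=\max_i s_i$, put

$$
H:=\sum_{(i,a)\text{ bad}}\frac1{\Delta_{i,a}},
\qquad
L:=K^3+\frac1{\tau_{\min}^2}+\ln^2\frac{s_{\max}}{\Delta_{\min}} .
$$

All constants hidden by $O(\cdot)$ are absolute.

#### 2) Assumption

**Assumption 1 (Feasibility).** There is an injection $\sigma$ from players to arms such that $\mu_{i,\sigma(i)}\ge\tau_i$ for every $i$.

#### 3) Upper bounds

**Theorem 1.** *Under Assumption 1, if all players run PATIENCE, then*

$$
\mathbb E[R]=O\bigl(H\ln L+K^8L^3\bigr).
$$

*Almost surely, the players eventually remain forever on distinct arms that meet their targets.*

Only the first term grows polynomially as the gaps shrink. If every $\tau_i$ equals the max-min value, the theorem also bounds the regret for max-min fairness.

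A known margin removes the dependence on the individual gaps.

**Corollary 1.** *Suppose that $\mu_{i,\sigma(i)}\ge\tau_i+\gamma$ for all $i$, where $\gamma>0$ is known. Let each player add an independent uniform draw from $[\gamma/2,\gamma]$ to its target and then run PATIENCE. The regret for the original targets satisfies*

$$
\mathbb E[R]=O\Bigl(\frac{NK}{\gamma}\ln L_\gamma+K^8L_\gamma^3\Bigr),
\qquad
L_\gamma:=K^3+\frac1{\tau_{\min}^2}+\ln^2\frac{s_{\max}}{\gamma}.
$$

#### 4) Lower bounds

The leading terms above are optimal in the worst case up to their logarithmic factors, and the entry time cannot be removed from the bounds.

**Theorem 2.**

*(a) Let $0<\Delta\le1/8$, and let all players enter in round $1$. For every centralized controller, there is an instance with margin $\Delta$, in which every bad pair has gap $\Delta$, such that $\mathbb E[R]\ge NK/(6144\Delta)$.*

*(b) Let $K=2$, and let all targets equal $1/2$. Consider a protocol in the model of Section III whose expected regret is finite on every feasible one-player instance. On a fixed feasible two-player instance with $s_1=1$, it satisfies $\limsup_{s_2\to\infty}\mathbb E[R]/\ln s_2>0$.*

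## V. Regret Analysis

We first show that the regret is small unless some player reaches a high stage. We then show that each further stage is unlikely to be reached.

### A. Technical Lemmas

Let $\mathcal F_t$ contain everything that happened before round $t$, including the coins tossed at the end of round $t-1$. It determines each player's stage, counter, level, and current procedure in round $t$. Let $\theta_m$ be the first round in which some player is in stage $m$. Write

$$
\varepsilon:=h_mD_m=\frac{32}{\kappa K^4},\qquad V_m:=4K^2m,
$$

so that $Z(m)=3V_m/h_m$. We use the following terms.

- A *visit* is a survey or a stay. Visit $v$ starts in round $t_v$. Its planned length $d_v$ is $D_m$ for a survey and $(2c)^2$ for a stay. Thus $d_v\le D_m$ in stage $m$.
- The *claim* of $v$ is the interval $[t_v,t_v+d_v)$.
- A visitor is a *holder* if it has passed the gate in an earlier round of its current visit. Otherwise it is a *claimant*, and the current round lies in its claim.
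- A round is *free* for a visitor if no other player is visiting the same arm. Waiting players may still select that arm.
- A round is *turbulent* if some active player is not a holder.
- A round is *settled* if all $N$ players hold arms that meet their targets.

**Lemma 1.**

*(a) While a player visits an arm, no other player receives a positive reward from it. Two players never hold the same arm at once, so collisions occur only in turbulent rounds.*

*(b) If round $t$ is free for player $i$ on arm $a$, then $\mathbb P(Y_i(t)>0\mid\mathcal F_t)\ge\mathbb E[Y_i(t)\mid\mathcal F_t]\ge\mu_{i,a}/e$.*

*(c) Over all players, at most $V_m$ waits and $V_m$ visits belong to stages $\le m$.*

*Proof.* The first statement in (a) is the collision rule. If two players held the same arm, the later of their first positive rewards during those visits would have occurred in a collision.

For (b), all waiting players miss $a$ with probability at least $(1-1/K)^{K-1}\ge1/e$.

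For (c), a player has $K(m'+1)\le2Km'$ waits in stage $m'$, and each is followed by at most one visit. Sum over the powers of two $m'\le m$ and over the players. ∎

The next lemma controls interference even when the players are in very different stages.

**Lemma 2.** *Let $\rho$ be a stopping time and $u$ an $\mathcal F_\rho$-measurable round. On $\{\rho<\infty\}$, the conditional probability given $\mathcal F_\rho$ that $u$ lies in the claim of a visit starting after $\rho$ is at most $N\varepsilon$.*

*Proof.* Fix a player, and let $m(t)$ be its stage in round $t$. Such a visit requires heads at the end of a round $t\in[\rho,u)$ with $u-t\le D_{m(t)}$. The probability is therefore at most the conditional expectation of

$$
\sum_{t=\rho}^{u-1}h_{m(t)}\,\mathbf 1\{\text{the player is active and }u-t\le D_{m(t)}\}.
$$

If $t_0$ is the first index with a nonzero term, there are at most $D_{m(t_0)}$ nonzero terms. Each is at most $h_{m(t_0)}$, because stages never decrease. The sum is thus at most $\varepsilon$ on every path. A union bound over the players finishes the proof. ∎

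Let $m_0$ be the smallest power of two that is at least $CL$, where $C$ is a sufficiently large absolute constant. Until Section V-D, fix an integer $q\ge1$ and set

$$
x:=2^qm_0,\qquad M:=2^{q+3}x,\qquad U:=\lceil e^{\sqrt x}\rceil,\qquad T_0:=2U^2 .
$$

We have $M\le x^2$ and $K^6\le x^2$, and hence $Z(M)\le12\kappa x^8$. Also, $s_{\max}/\Delta_{\min}^2\le e^{2\sqrt{x/C}}$. Since $x\ge C$, a large enough $C$ gives

$$
\lceil\ln^2T_0\rceil<8x,\qquad Z(M)^2\le U, \tag{1}
$$

$$
s_{\max}+Z(M)+K^2\,\frac{81\ln M+4Z(M)}{\Delta_{\min}^2}<U. \tag{2}
$$

Let $\xi_{i,a,r}$ be the value of $X_{i,a}(t)$ in the $r$th round that player $i$ spends in stays on arm $a$. The good event $\mathcal G$ consists of three conditions.

- **(G1)** For every pair $(i,a)$, every count $n$ that it reaches, and every integer $\ell\ge\max\{x,\ln^2n\}$,
$$
\Bigl|\sum_{r\le n}\xi_{i,a,r}-n\mu_{i,a}\Bigr|\le4\sqrt{n\ln\ell}.
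$$
- **(G2)** For every power of two $m\ge x$, the players together spend at most $Z(m)$ rounds waiting or claiming in stages $\le m$.
- **(G3)** Suppose that in round $t$, player $i$ has level $\ell\ge x$ and is in a stay on an arm with $\mu_{i,a}\ge\tau_i/32$. If this stay has at least $\ell$ free rounds from $t$ onward, then one of the first $\ell$ gives a positive reward.

Any violation is witnessed by a finite history. Let $\mathcal G(t)\in\mathcal F_t$ be the event that none is witnessed before round $t$. The following concentration bound is proved in Appendix A.

**Lemma 3.** $\mathbb P(\mathcal G^c)\le x^{-8}\le256^{-q}$.

### B. Regret Decomposition

In this subsection we work on $\mathcal G\cap\{\theta_M>T_0\}$. By (1) and (G2), all levels up to round $T_0$ are at most $M$, and at most $Z(M)$ of these rounds are turbulent. Let $n_{i,a}$ be the number of rounds up to $T_0$ that player $i$ spends in stays on arm $a$.

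**Lemma 4.** *For every bad pair, $\Delta_{i,a}n_{i,a}\le81\ln M/\Delta_{i,a}+4Z(M)$.*

*Proof.* Write $\Delta=\Delta_{i,a}$. Let $n$ be the pair's count when it last passes the gate up to round $T_0$, with $n=0$ if it never does. Collisions only decrease rewards, so (G1) with $\ell=M$ gives

$$
n\tau_i-5\sqrt{n\ln M}-Z(M)\le n\mu_{i,a}+4\sqrt{n\ln M}.
$$

Since $9\sqrt{n\ln M}\le n\Delta/2+81\ln M/(2\Delta)$, we get $n\Delta\le81\ln M/\Delta+2Z(M)$. After that pass, the player holds $a$ for at most $(2M+1)^2\le Z(M)$ rounds and claims it for at most $Z(M)$ rounds. ∎

The next lemma shows that no regret is incurred after $T_0$.

**Lemma 5.** *On $\mathcal G\cap\{\theta_M>T_0\}$, all rounds after $T_0$ are settled with the same assignment, and*

$$
R\le r_q:=81H\ln M+5K^2Z(M).
$$

*Proof.* An unsettled round precedes the last entry, is turbulent, or has a player in a stay on a bad arm. By Lemma 4 and (2), fewer than $U$ rounds up to $T_0$ are unsettled. Split $[1,T_0]$ into $U$ blocks of length $2U$. One block, say $[b+1,b+2U]$, is entirely settled.

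Suppose that rounds $b+1,\dots,t$ are settled for some $t\ge b+2U$. Each player is in a single stay throughout these rounds, because visits are separated by waits. From round $b+U$ onward, its level is at least $x$. We show that its stay does not end in round $t$.

First consider the gate. The player's count satisfies $n\ge U\ge Z(M)^2$, and at most $Z(M)$ of its rewards have been lost to collisions. By (G1),

$$
S_a\ge n\tau_i-4\sqrt{n\ln\ell}-Z(M)\ge n\tau_i-5\sqrt{n\ln\ell}.
$$

So the gate cannot fail.

Now suppose that the timer expires in round $t$. Let it have been last reset in round $r$ at level $\ell$, so that $t-r=(2\ell+1)^2$.

- If $r<b+U$, then $t-r\le(2M+1)^2\le U$. This contradicts $t\ge b+2U$.
- If $r\ge b+U$, then rounds $r+1,\dots,t$ are free and give zero reward. The level in round $r+1$ lies between $x$ and $\ell+1$. This contradicts (G3).

Hence round $t+1$ is settled with the same assignment, and the first claim follows by induction.

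A turbulent round costs at most $N$. In every other round, regret comes only from stays on bad arms. Thus $R\le NZ(M)+\sum_{\text{bad}}\Delta_{i,a}n_{i,a}$, and Lemma 4 gives the bound. ∎

### C. Stage Analysis

Fix a power of two $m\ge8x$ and write $D=D_m$. Probabilities in this subsection are conditional on $\mathcal F_{\theta_m}$, on the event $\{\theta_m\le T_0\}$. By (1), the following holds in every round $t\le T_0$ with $t<\theta_{2m}$:

$$
\text{a stage-}m\text{ player has }\ell=c\in[m,2m),\text{ and every other player has }\ell\le m-1. \tag{3}
$$

A survey of arm $a$ by player $i$ is *wrong* if it rejects $a=\sigma(i)$, or if it accepts $a$ while $\mu_{i,a}<\tau_i/32$. Let $\mathcal W$ be the event that a stage-$m$ survey starting before $\min\{\theta_{2m},T_0+1\}$ is wrong.

**Lemma 6.** $\mathbb P(\mathcal W)\le2^{-10}$.

*Proof.* If $\mu_{i,a}<\tau_i/32$, the $16m^2$ values of $X_{i,a}$ in the second half of the survey have expected sum below $\tau_im^2/2$. By Hoeffding's inequality, the arm is accepted with probability at most $e^{-\tau_i^2m^2/32}$.

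At most $NKD$ rounds contain a stage-$m$ survey. A player's coin is independent of the past and of the other coins. Hence the probability that some stage-$m$ survey starts in a round containing another one is at most $Nh_m\cdot NKD=N^2K\varepsilon$.

Consider a survey of $\sigma(i)$ by player $i$ that does not start in such a round. By Lemma 1(a) and (3), every other visitor present at its start leaves during its first half. Later visitors remain claimants for as long as the survey lasts. Lemma 2 and Markov's inequality show that, except with probability $2N\varepsilon$, at least $8m^2$ rounds of the second half are free.

Each free round has conditional mean reward at least $\tau_i/e$. By the Azuma–Hoeffding inequality, the probability that the first $8m^2$ such rounds exist and yield less than $\tau_im^2$ is at most $e^{-\tau_i^2m^2/2}$.

Since $\tau_{\min}^2m\ge32$, we obtain

$$
\mathbb P(\mathcal W)\le N^2K\varepsilon+2N^2\varepsilon+2K^2e^{-m}
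\le 32/\kappa+2K^2e^{-m}\le2^{-10}. \qquad ∎
$$

We next identify the visits that can make a contest end incorrectly. Let $v$ be a visit of stage $\le m$ that starts after $\theta_m$. We call it

- *tied* if another visit starts in round $t_v$;
- *close* if it belongs to stage $m$ and a visit of stage $\le m$ starts in $[t_v-2D,t_v)$;
- *crowded* if more than $m$ rounds of $[t_v+d_v-3m,\;t_v+d_v+3m)$ lie in claims of visits starting after $t_v$.

A visit with any of these properties is *unlucky*. Let $\Upsilon$ be the number of unlucky visits.

**Lemma 7.** $\mathbb E[\Upsilon]\le9N\varepsilon V_m\le1152\,m/(\kappa K)$.

*Proof.* There are at most $V_m$ eligible visits. When one starts, the probability that another player's coin has just shown heads is at most $Nh_1\le N\varepsilon$. Tied visits therefore contribute at most $N\varepsilon V_m$.

At most $2DV_m$ rounds $t$ have a visit of stage $\le m$ starting in $[t-2D,t)$. This property is determined before the coins at the end of round $t-1$ are tossed. Close visits thus contribute at most $Nh_m\cdot2DV_m=2N\varepsilon V_m$.

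Finally, apply Lemma 2 with $\rho=t_v$ to each of the $6m$ rounds in the definition of crowding. By Markov's inequality, $v$ is crowded with conditional probability at most $6N\varepsilon$. ∎

For $\theta_m\le t\le\theta_{2m}$, define the *price* $p_a(t)$ as the largest counter of a stage-$m$ player who is in a stay on arm $a$ in round $t$. Set $p_a(t)=0$ if there is no such player. A *drop* is a pair $(a,t)$ with $\theta_m\le t<\theta_{2m}$ and $p_a(t+1)<p_a(t)$. Define

$$
\mathcal E_m:=\{\theta_m\le T_0\}\cap\mathcal G(\theta_m).
$$

The next two lemmas are deterministic. The first bounds the number of drops from above.

**Lemma 8.** *On $\mathcal E_{2m}\cap\mathcal W^c$, there are at most $3K^2+2\Upsilon$ drops.*

*Proof.* Let $(a,t)$ be a drop and put $c=p_a(t)$. A stay $w$ with counter $c$, by some player $i$, ends on $a$ in round $t$. No stage-$m$ stay with counter at least $c$ is on $a$ in round $t+1$.

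A failed gate removes an arm from a stage-$m$ list, so failed gates account for at most $NK$ drops. Suppose instead that the timer of $w$ expires. Let $I$ be the rounds since that timer was last set. All of them give player $i$ zero reward. Since no survey is wrong, (G3) applies, and

$$
I\text{ contains at most }c-1<2m\text{ rounds that are free for }i. \tag{4}
$$

*Case 1: player $i$ is a holder.* Then $I=(t-d,t]$ with $d=(2c+1)^2$, and $i$ was alone on $a$ in round $t-d$. Every other visitor to $a$ during $I$ arrives in $I$ and remains a claimant while $i$ is present. Let $v$ be a first such visit. By (4), it exists and satisfies $t_v\le t-d+c$.

If $v$ were a stay with counter above $c$, then $d_v>d$. It would still be on $a$ in round $t+1$, which is impossible. So either $v$ is a survey of stage $m$ or $m/2$, or $d_v\le(2c)^2$.

In the latter case, $t_v+d_v\le t-3c-1$. The $3m$ rounds starting at $t_v+d_v$ then lie in $I$. By (4), more than $m$ of them lie in claims of other visits, all of which start at or after $t_v$. Hence $v$ is tied or crowded.

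Charge the drop to $v$. A visit is charged at most once in this way, because $w$ is the stay of the unique holder of $a$ in round $t_v$. There are at most $2NK$ surveys in stages $m$ and $m/2$. Case 1 therefore accounts for at most $2NK+\Upsilon$ drops.

*Case 2: player $i$ is a claimant.* Then $I$ is the claim of $w$, and $t+1=t_w+(2c)^2$. Suppose that $w$ is neither tied nor close. We show that it is crowded.

No other visit starts in $[t_w-2D,t_w]$. Thus there are no claimants in $[t_w-D,t_w)$, and $i$ is the only claimant in round $t_w$. If another player $j$ visits $a$ in round $t_w$, it is the unique holder of $a$, and all rounds of $[t_w-D,t_w)$ were free for it.

Suppose that such a $j$ is in stage $m$ with counter $c_j\ge c$. By (G3), it received a positive reward in $[t_w-c_j,t_w)$. It is still present, so it passed the gate and reset its timer. It receives no positive reward during $I$, and its timer lasts at least through round

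$$
t_w-c_j+(2c_j+1)^2\ge t_w+(2c)^2=t+1.
$$

This contradicts the drop.

By (3), any such $j$ therefore has level at most $c-1$. Its visit ends before round $t_w+(2c-1)^2$. Since $(2c)^2-(2c-1)^2\ge3m$, that visit does not meet the last $3m$ rounds of $I$. Whether or not $j$ exists, (4) now shows that more than $m$ of those rounds lie in claims of visits starting after $t_w$. So $w$ is crowded.

In Case 2 the visit $w$ is always unlucky, which accounts for at most $\Upsilon$ drops. Adding the three contributions proves the lemma. ∎

Feasibility gives a bound in the other direction: counters cannot keep rising unless prices drop.

**Lemma 9.** *On $\mathcal E_{2m}\cap\mathcal W^c$, there are at least $\lfloor m/(N+1)\rfloor$ drops.*

*Proof.* Before $\theta_{2m}$, a stage-$m$ player $i$ never discards $\sigma(i)$. Its survey accepts that arm. By (G2), at most $Z(m)$ of its rewards have been lost to collisions. Hence (G1) gives

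$$
S_{\sigma(i)}\ge n\tau_i-4\sqrt{n\ln\ell}-Z(m)
$$

at every gate evaluation, and the gate passes because $\ell\ge m$. Each stage-$m$ cycle completed before $\theta_{2m}$ thus includes a stay on $\sigma(i)$.

For $m\le c\le2m$, let $u_c$ be the first round in which the largest counter equals $c$. We claim that if $c+N+1\le2m$, there is a drop in $[u_c,u_{c+N+1})$. Applying this to disjoint intervals proves the lemma.

Suppose that the interval contains no drop, and put $u=u_{c+N+1}$. Consider a player $i$ whose counter in round $u$ is $c_i\ge c+2$. It completed all of cycle $c_i-1$ within the interval. During that cycle, the price of $\sigma(i)$ was at some point at least $c_i-1$, and it has not decreased since. So in round $u$, some player $\phi(i)$ with counter at least $c_i-1$ is in a stay on $\sigma(i)$.

The map $\phi$ is injective, because $\sigma$ is injective and a player visits one arm at a time. Let $i_0$ be a player whose counter becomes $c+N+1$ in round $u$. It is waiting in that round, so it is outside the range of $\phi$.

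Define $i_{r+1}=\phi(i_r)$. The counter of $i_r$ is at least $c+N+1-r$, so the sequence is defined through $i_N$. Its terms are distinct, since $\phi$ is injective and $i_0$ is outside its range. This gives $N+1$ distinct players, a contradiction. ∎

Together, these lemmas show that a further stage is rarely needed.

**Proposition 1.** *For every power of two $m\ge8x$, we have $\mathbb P(\mathcal E_{2m}\mid\mathcal F_{\theta_m})\le2^{-8}$ on $\mathcal E_m$.*

*Proof.* On $\mathcal E_{2m}\cap\mathcal W^c$, Lemmas 8 and 9 and the inequality $m\ge16K^3$ give

$$
2\Upsilon\ge\frac m{2K}-1-3K^2\ge\frac m{4K}.
$$

By Lemma 7 and Markov's inequality, this has probability at most $9216/\kappa<3\cdot2^{-10}$. Lemma 6 adds at most $2^{-10}$. ∎

### D. Proof of Theorem 1

The events $\mathcal E_m$ decrease in $m$, and $\mathcal E_m\in\mathcal F_{\theta_m}$. Applying Proposition 1 to the $q$ stages $8x,16x,\dots,M/2$ gives

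$$
\mathbb P\bigl(\mathcal G\cap\{\theta_M\le T_0\}\bigr)\le\mathbb P(\mathcal E_M)\le256^{-q}.
$$

By Lemmas 3 and 5, with probability at least $1-2\cdot256^{-q}$, the players settle forever and $R\le r_q$. Letting $q\to\infty$ proves the almost sure statement.

Since $M=8\cdot4^qm_0$, we have $r_{q+1}\le64^qr_1$. Therefore

$$
\mathbb E[R]\le r_1+\sum_{q\ge1}r_{q+1}\,\mathbb P(R>r_q)
\le r_1\Bigl(1+2\sum_{q\ge1}4^{-q}\Bigr)\le2r_1 .
$$

Finally, $m_0<2CL$ gives $r_1=O(H\ln L+K^8L^3)$. ∎

### E. Discussion of the Analysis

Lemma 9 explains why polynomial growth of the timer matters. Following an augmenting path may require about $N$ successive bid increases. A timer that doubled at each increase would make contests easier to decide, but it could become exponentially long. With quadratic growth, adjacent timers are close in ratio, and Lemmas 2 and 8 are needed to show that they can still be told apart.

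The constants are large, and the additive term contains $K^{17}$. We have not optimized either. Theorem 1 establishes polynomial scaling and a nearly optimal dependence on the gaps, but these parameter values are not intended for deployment.

## VI. Conclusion and Future Research

We showed that anonymous, heterogeneous players can meet any feasible set of QoS targets with polynomial total regret. They need no communication channel, collision sensing, common clock, or feasibility margin. The leading term of the regret is within a logarithmic factor of the worst-case cost for a centralized controller.

The best power of $K$ in the coordination cost remains open, as does the need for the factor $\ln L$. Our analysis does not cover departing players or infeasible targets. An extension to an unknown max-min value would require the players to adapt their targets as well as their patience.

## Appendix A. Deferred Proofs

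### A. Proof of Lemma 3

*Condition (G1).* Whether a player is in a stay on $a$ in round $t$ is $\mathcal F_t$-measurable. The sequence $(\xi_{i,a,r})_r$, extended by independent copies if it is finite, is therefore i.i.d.

Fix $\ell\ge x$ and a dyadic range $2^k\le n<2^{k+1}$. Hoeffding's maximal inequality bounds the probability of a violation in this range by

$$
2\exp\Bigl(-\frac{2\cdot16\cdot2^k\ln\ell}{2^{k+1}}\Bigr)=2\ell^{-16}.
$$

At most $\ell$ such ranges meet $[1,e^{\sqrt\ell}]$. The total failure probability is at most $2K^2\sum_{\ell\ge x}\ell^{-15}$.

*Condition (G2).* Claims in stages $\le m$ have total length at most $V_mD_m\le V_m/h_m$. List the waiting rounds of all players in these stages chronologically, breaking ties by player. Each coin shows heads with conditional probability at least $h_m$, and there are at most $V_m$ heads in total.

By the Chernoff bound, the list is longer than $2V_m/h_m$ with probability at most $e^{-V_m/4}\le e^{-m}$. The total failure probability is at most $\sum_{m\ge x}e^{-m}$.

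*Condition (G3).* Fix a player and a round, and condition on $\mathcal F_t$. By Lemma 1(b), a violation starting there has probability at most $\exp(-\tau_i\ell/(32e))$. Since $\tau_i^2\ell\ge C$, for large $C$ this is at most

$$
e^{-4\sqrt\ell}\le e^{-2\sqrt x}\,(\text{age})^{-2}.
$$

Summing over ages and players gives at most $2Ke^{-2\sqrt x}$.

Because $K^2\le x$ and $x\ge C$, the three bounds sum to at most $x^{-8}$ for large $C$. ∎

### B. Proof of Corollary 1

Condition on the shifted targets. They are feasible, so Section V applies to them. Use primes for the quantities of the shifted instance.

A pair that is bad for the original targets satisfies $\Delta'_{i,a}\ge\max\{\gamma/2,\Delta_{i,a}\}$. No other pair contributes to the original regret outside turbulent rounds. By Lemma 4, the bound of Lemma 5 therefore holds for the original regret with $H$ replaced by $2NK/\gamma$. Section V-D then bounds the conditional expected regret by

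$$
O\Bigl(\frac{NK}\gamma\ln L'+K^8L'^3\Bigr).
$$

Each shift has density $2/\gamma$, so $\mathbb P(\Delta'_{\min}\le y)\le2K^2y/\gamma$ for $0<y<1$. Thus $\ln(1/\Delta'_{\min})$ is stochastically dominated by $\ln(2K^2/\gamma)$ plus a standard exponential variable. It follows that $\mathbb E[L'^3]=O(L_\gamma^3)$, and Jensen's inequality gives $\mathbb E[\ln L']=O(\ln L_\gamma)$. ∎

## Appendix B. Proof of Theorem 2

### A. The Centralized Lower Bound

We use the averaging argument of Auer et al. [19]. All targets equal $1/2$, and all rewards are independent Bernoulli variables. Put $n=\min\{N,\lfloor K/2\rfloor\}\ge N/3$.

Choose distinct arms $\sigma(1),\dots,\sigma(n)$ uniformly at random. Player $i\le n$ has mean $1/2+\Delta$ on $\sigma(i)$ and $1/2-\Delta$ elsewhere. The remaining players have mean $1/2+\Delta$ on every arm. Each such instance is feasible with margin $\Delta$.

Fix $i\le n$ and condition on the other values of $\sigma$. There remain $J=K-n+1\ge\max\{2,K/2\}$ equally likely values of $\sigma(i)$. Let $\mathbb P_a$ be the law when $\sigma(i)=a$. Let $\mathbb P_0$ be the law when all of player $i$'s means equal $1/2-\Delta$.

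Set $T=\lfloor J/(128\Delta^2)\rfloor\ge J/(256\Delta^2)$, and let $Q_a$ count the plays of $a$ by player $i$ up to round $T$. The divergence between the two Bernoulli laws is at most $16\Delta^2$. The chain rule and Pinsker's inequality give

$$
\mathbb E_a[Q_a]\le\mathbb E_0[Q_a]+T\sqrt{8\Delta^2\,\mathbb E_0[Q_a]} .
$$

By concavity, the average of the right side over the $J$ candidates is at most $T/J+T\sqrt{8\Delta^2T/J}\le3T/4$.

Every play of an arm other than $\sigma(i)$ costs at least $\Delta$. Player $i$ therefore has average regret at least $\Delta T/4\ge K/(2048\Delta)$. Summing over $i\le n$ shows that some instance has the stated regret. ∎

### B. The Dependence on the Entry Time

Let $\mathbb P_0$ describe player 1 alone, with Bernoulli means $(1/2,1/4)$. Its expected regret is finite, so the expected number $B$ of its plays of arm 2 is finite. Choose $t_0$ such that, with probability at least $1/2$, it never plays arm 2 after round $t_0$.

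In the two-player instance, player 1 has Bernoulli means $(1/2,1/2)$ and player 2 has Bernoulli means $(1/2,0)$. This instance is feasible. Let $\mathbb P_s$ be its law when player 2 enters in round $s>t_0$. Let $F_s$ be the event that player 1 plays arm 1 in every round strictly between $t_0$ and $s$.

On $F_s$, player 1 has played arm 2 at most $t_0$ times before round $s$. The likelihood ratio of its history under $\mathbb P_s$ relative to $\mathbb P_0$ therefore lies in $[(2/3)^{t_0},2^{t_0}]$. In particular,

$$
\mathbb P_s(F_s)\ge p:=\tfrac12(2/3)^{t_0}.
$$

Each further observation on arm 1 has conditional probability $1/2$ under $\mathbb P_0$, so it multiplies the likelihood ratio by at most $2$. For every $k\ge1$, it follows that

$$
\mathbb P_s(F_s\setminus F_{s+k})\le2^{t_0+k}\,\mathbb P_0\bigl(\text{arm 2 is played in }[s,s+k)\bigr).
$$

For any integer $W>t_0$, the probabilities on the right sum to at most $kB$ over $s\in[W,2W)$. Some $s$ in this range therefore has probability at most $kB/W$. Take $k=\lfloor\frac12\log_2W\rfloor$. For large $W$, this $s$ satisfies $\mathbb P_s(F_{s+k})\ge p/2$.

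On $F_{s+k}$, player 2 either collides or plays a zero-mean arm in each round of $[s,s+k)$. Hence $\mathbb E_s[R]\ge pk/4$, which is of order $\ln s$. ∎
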